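\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short proof for MLEnKF]{A short proof of the accuracy and cost bounds for multilevel ensemble Kalman filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chernov, Hoel, Law, Nobile and Tempone proved that the multilevel ensemble Kalman filter (MLEnKF) on a Hilbert space approximates its mean-field limit at time $n$ with $L^p$ error of order $|\log\eps|^n\eps$, at essentially the cost of ordinary multilevel Monte Carlo. We give a short and elementary proof. It is one induction over the forecasts issued from the filter, and it dispenses with the auxiliary mean-field ensemble on which the earlier proofs rest. An example shows that the number of levels in the original statement needs a correction in dimension greater than one.
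\end{abstract}

\maketitle

\section{Introduction}

A filter estimates the state of a random dynamical system from observations that arrive over time. The ensemble Kalman filter (EnKF) \cite{Evensen,Burgers} does this with a collection of particles, each corrected by a gain computed from their sample covariance. As the ensemble grows, it converges to a mean-field filter, which is the exact filter for linear Gaussian models \cite{LeGland,Mandel,LTT}. When the state is a spatial field, finely resolved particles are expensive. Multilevel Monte Carlo (MLMC) \cite{Heinrich,Giles} reduces the expense by combining many coarse samples with a few fine ones.

The multilevel EnKF (MLEnKF) was introduced by Hoel, Law and Tempone \cite{HLT}. Chernov, Hoel, Law, Nobile and Tempone \cite{CHLNT} extended the method and its accuracy-versus-cost theorem to Hilbert spaces; see also their expanded paper \cite{CHLNT2}. The difficulty is that all particles share one random gain and are therefore dependent. Following \cite{LeGland,Mandel}, these works construct a second multilevel ensemble, driven by the same noise but using the mean-field gains. They show that its resolutions converge, estimate its sampling error, and bound its distance from the true ensemble by an induction that also tracks the covariance error. The shortest version of this argument known to us is that of Bouillon, Ingelaere and Samaey \cite[Section 5]{BIS}. It takes four lemmas in finite dimensions, under abstract hypotheses on the update and the estimators that have to be verified separately. Auxiliary particles are also the basis of the recent analysis of McKean--Vlasov equations in \cite{BS}.

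The present work proves the theorem of \cite{CHLNT} without this construction. We strengthen the claim: the ensemble at time $n$ gives accurate statistics even after it is propagated by any further stable, non-interacting solver. This statement reproduces itself. Applied at time $n-1$ to the prediction step, it shows that the next gain is accurate, so one step of the filter is close to a non-interacting step. Applied again at time $n-1$, with that step absorbed into the solver, it gives the statement at time $n$. No error between two trajectories has to be propagated, and sampling error is estimated only once, at time zero, where the samples are independent.

Induction over a class of test functions is a standard method for particle filters \cite{CD,DelMoral}, and we borrow it from there. Kwiatkowski and Mandel \cite{KM} likewise reduce to the initial ensemble, for square root filters with linear dynamics, where the mean and covariance satisfy a closed recursion. The use of all $L^p$ norms at once comes from \cite{LeGland,Mandel}, and the estimates of the gain are variants of those in \cite{HLT,CHLNT}. We treat the observable and the covariance together as one classical $U$-statistic \cite{Hoeffding}. Our contribution is the induction over forecasts. No result from these works is used without proof.

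Section~\ref{sec:kalman} describes the model and the two filters. Section~\ref{sec:theory} states and proves the theorem. Section~\ref{sec:example} gives an example concerning the number of levels, and Section~\ref{sec:conclusion} concludes. The appendix proves the one moment inequality we need.

\section{Kalman filtering}\label{sec:kalman}

\subsection{General set-up}

Let $\cH$ be a separable Hilbert space with orthonormal basis $\phi_1,\phi_2,\dots$. We write $|\cdot|$ for Hilbert space norms, including the Hilbert--Schmidt norm of operators on $\R^m$, and $\|X\|_p=(\E|X|^p)^{1/p}$. The signal and the observations are
\[
u_n=\Psi(u_{n-1},\xi_n),\qquad y_n=Hu_n+\eta_n .
\]
Here $H:\cH\to\R^m$ is bounded and linear, the $\xi_n$ are i.i.d., and the $\eta_n$ are i.i.d.\ $N(0,\Gamma)$ with $\Gamma$ positive definite. The observed values $y_n$ are fixed throughout.

Let $\cP_k$ be the orthogonal projection onto $\cH_k=\operatorname{span}\{\phi_1,\dots,\phi_{N_k}\}$. At each resolution $k\ge0$ there is a solver $\Psi^k(\cdot,\xi):\cH\to\cH_k$ with mesh parameter $h_k$. Put $\Psi^\infty=\Psi$, $\cP_\infty=I$ and $h_\infty=0$.

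A \emph{hierarchy} is a sequence $F=(F^k)_{0\le k\le\infty}$ of measurable maps $F^k(u,\zeta)\in\cH$, $u\in\cH$, driven by a common noise $\zeta$. The solvers form a hierarchy, also denoted $\Psi$. We suppress the noise and always take it independent of the inputs; the two terms of a difference $F^j(u)-F^k(w)$ use the same noise. The composition $G\circ F=(G^k\circ F^k)_k$ uses independent noises for $F$ and $G$.

\begin{assumption}\label{ass:lip}
For each $p\ge2$ there is a constant $c$ such that, for $0\le k\le\infty$ and all random inputs $u,w$,
\[
\|\Psi^k(u)-\Psi^k(w)\|_p\le c\|u-w\|_p,\qquad \|\Psi^k(u)\|_p\le c(1+\|u\|_p).
\]
\end{assumption}

Consider a family of random variables $X$ and a family of numbers $\delta\ge0$ with the same indices, typically a tolerance $\eps$, a resolution and a particle label. We write
\[
X=O(\delta)\quad\text{if}\quad \|X\|_p\le c_p\,\delta\ \text{ for every }p\ge2,
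\]
with $c_p$ independent of the indices. Constants, here and in $\lesssim$ and $\eqsim$, may depend on the model, the observations, the time $n$, the observable and the hierarchy under discussion. An average of $O(\delta)$ terms is $O(\delta)$. Since $\||X||Y|\|_p\le\|X\|_{2p}\|Y\|_{2p}$, we also have
\begin{equation}\label{eq:product}
O(\delta)\,O(\delta')=O(\delta\delta'),
\end{equation}
however the two factors depend on each other.

\subsection{Multilevel EnKF}

Fix a finest level $L$ and sample sizes $M_0,\dots,M_L\ge2$. An \emph{ensemble} $\bv$ has, for each label $(\ell,i)$ with $0\le\ell\le L$ and $1\le i\le M_\ell$, a pair of particles $v^k_{\ell,i}\in\cH$ of resolutions $k=\ell,\ell-1$. Particles of resolution $-1$, and all terms containing them, are omitted. For a hierarchy $F$, the ensemble $F(\bv)$ has particles $F^k(v^k_{\ell,i},\zeta_{\ell,i})$, where the $\zeta_{\ell,i}$ are i.i.d.\ copies of the noise, independent of $\bv$. The multilevel mean of an observable $\varphi$ and the multilevel cross-covariance are
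\begin{align*}
\mu[\bv](\varphi)&=\sum_{\ell=0}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}\bigl(\varphi(v^\ell_{\ell,i})-\varphi(v^{\ell-1}_{\ell,i})\bigr),\\
R[\bv]&=\sum_{\ell=0}^L\bigl(\Cov_{M_\ell}[v^\ell_\ell,Hv^\ell_\ell]-\Cov_{M_\ell}[v^{\ell-1}_\ell,Hv^{\ell-1}_\ell]\bigr),
\end{align*}
where the unbiased sample covariance is
\begin{equation}\label{eq:cov}
\begin{aligned}
\Cov_M[v,Hv]&=\frac1{M-1}\Bigl(\sum_i v_i\otimes Hv_i-\frac1M\sum_{i,i'}v_i\otimes Hv_{i'}\Bigr)\\
&=\frac1{M(M-1)}\sum_{i\ne i'}\tfrac12(v_i-v_{i'})\otimes H(v_i-v_{i'}).
\end{aligned}
\end{equation}

The filter starts from $\hat v^k_{0,\ell,i}=\cP_ku_{0,\ell,i}$, where the $u_{0,\ell,i}$ are i.i.d.\ copies of $u_0$. For $n\ge1$, the prediction and the gain are
\[
\bv_n=\Psi(\hat\bv_{n-1}),\qquad R_n=R[\bv_n],\qquad S_n=(HR_n)^++\Gamma,\qquad K_n=R_nS_n^{-1}.
\]
Here $A^+$ is the symmetric matrix $A$ with its negative eigenvalues replaced by zero. The update is
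\begin{equation}\label{eq:update}
\hat v^k_{n,\ell,i}=v^k_{n,\ell,i}+\cP_kK_n\bigl(\tilde y_{n,\ell,i}-Hv^k_{n,\ell,i}\bigr),
\end{equation}
with fresh independent perturbed observations $\tilde y_{n,\ell,i}\sim N(y_n,\Gamma)$. The output is the signed measure $\hat\mu_n^\ML=\mu[\hat\bv_n]$.

\subsection{Nonlinear Kalman filtering}

The mean-field filter starts from $\hat{\bar v}_0=u_0$ and evolves by
\begin{gather*}
\bar v_n=\Psi(\hat{\bar v}_{n-1}),\qquad \bar R_n=\Cov[\bar v_n,H\bar v_n],\qquad \bar S_n=H\bar R_n+\Gamma,\\
\bar K_n=\bar R_n\bar S_n^{-1},\qquad \hat{\bar v}_n=\bar v_n+\bar K_n(\tilde y_n-H\bar v_n),
\end{gather*}
with a fresh $\tilde y_n\sim N(y_n,\Gamma)$. If $u_0$ has all moments, Assumption~\ref{ass:lip} shows that each step is well defined and preserves this property. Let $\hat{\bar\mu}_n$ be the law of $\hat{\bar v}_n$. If $\bar v_n\sim N(a,C)$, then $\hat{\bar v}_n\sim N(a+\bar K_n(y_n-Ha),(I-\bar K_nH)C)$. These are Kalman's formulae, so $\hat{\bar\mu}_n$ is the filtering distribution in the linear Gaussian case.

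The deterministic gain $\bar K_n$ defines a hierarchy with noise $\tilde y_n$,
\begin{equation}\label{eq:U}
U_n^k(u)=u+\cP_k\bar K_n(\tilde y_n-Hu),\qquad 0\le k\le\infty,
\end{equation}
and $\hat{\bar v}_n=U_n^\infty(\Psi(\hat{\bar v}_{n-1}))$.

\section{Theoretical Results}\label{sec:theory}

\begin{assumption}\label{ass:rates}
The initial state $u_0$ has all moments, $N_k\eqsim\kappa^k$ for some $\kappa>1$, and $h_k\eqsim N_k^{-1/d}$. For some $\beta>0$ and $\gamma\ge1$:
\begin{enumerate}
\item[(i)] $\Psi^k(u)-\Psi(u)=O(h_k^{\beta/2})$ for every input $u$ with all moments;\footnote{The constants are then automatically uniform over any family $u=O(1)$. Otherwise there are $p$, members $u^{(r)}$ and resolutions $k_r<\infty$, $r\ge1$, with $\|\Psi^{k_r}(u^{(r)})-\Psi(u^{(r)})\|_p\ge4^rh_{k_r}^{\beta/2}$. The mixture of the laws of the $u^{(r)}$ with weights $2^{-r}$ has all moments and violates (i).}
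\item[(ii)] $(I-\cP_k)u_0=O(h_k^{\beta/2})$;
\item[(iii)] one evaluation of $\Psi^k$ costs $\lesssim h_k^{-d\gamma}$.
\end{enumerate}
\end{assumption}

\begin{theorem}[MLEnKF accuracy vs.\ cost \cite{CHLNT}]\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:rates} hold, and let $\varphi:\cH\to\R$ be globally Lipschitz. For $0<\eps\le1/2$, take $L=\lceil2d\log_\kappa(\eps^{-1})/\beta\rceil$ and integers $M_\ell\ge2$ with
\[
M_\ell\eqsim\Lambda\,h_\ell^{(\beta+d\gamma)/2},\qquad
\Lambda=\begin{cases}
h_L^{-\beta},&\beta>d\gamma,\\
L^2h_L^{-\beta},&\beta=d\gamma,\\
h_L^{-(\beta+d\gamma)/2},&\beta<d\gamma.
\end{cases}
\]
Then, for every $n\ge0$ and $p\ge2$,
\begin{equation}\label{eq:error}
\|\hat\mu_n^\ML(\varphi)-\hat{\bar\mu}_n(\varphi)\|_p\lesssim|\log\eps|^n\eps,
\end{equation}
and the cost of running the filter up to time $n$ satisfies
\begin{equation}\label{eq:cost}
\mathrm{Cost}\lesssim\begin{cases}
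\eps^{-2},&\beta>d\gamma,\\
\eps^{-2}|\log\eps|^3,&\beta=d\gamma,\\
\eps^{-2d\gamma/\beta},&\beta<d\gamma.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:statement}
The formula for $L$ printed in \cite{CHLNT} lacks the factor $d$. The proof there uses $h_L^{\beta/2}\lesssim\eps$, which requires this factor, and Section~\ref{sec:example} shows that \eqref{eq:error} can fail without it. The other conventions are those of \cite{CHLNT}: the sample covariance needs $M_\ell\ge2$, and $\gamma\ge1$ is imposed in the remark preceding the theorem. The proof in \cite{CHLNT} takes $\Psi^k=\cP_k\Psi$, whereas we only use that $\Psi^k$ has values in $\cH_k$.
\end{remark}

Since $h_\ell\eqsim\kappa^{-\ell/d}$, the parameters satisfy $1\le L\eqsim|\log\eps|$ and
\begin{equation}\label{eq:budget}
h_L^{\beta/2}\eqsim\eps,\qquad
\sum_{\ell=0}^LM_\ell^{-1/2}h_\ell^{\beta/2}\eqsim\Lambda^{-1/2}\sum_{\ell=0}^Lh_\ell^{(\beta-d\gamma)/4}\eqsim\eps,
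\end{equation}
because the last sum has order $1$, $L$ and $h_L^{(\beta-d\gamma)/4}$ in the three cases.

We handle the observable and the covariance together through the kernel
\[
f(u,u')=\bigl(\varphi(u),\ \tfrac12(u-u')\otimes H(u-u')\bigr).
\]
For a random variable $v$ with independent copy $v'$, put
\[
\Theta[v]=\E f(v,v')=\bigl(\E\varphi(v),\Cov[v,Hv]\bigr).
\]
By \eqref{eq:cov}, its multilevel estimator $\Theta^\ML[\bv]=(\mu[\bv](\varphi),R[\bv])$ equals
\begin{equation}\label{eq:Theta}
\Theta^\ML[\bv]=\sum_{\ell=0}^L\frac1{M_\ell(M_\ell-1)}\sum_{i\ne i'}\bigl(f(v^\ell_{\ell,i},v^\ell_{\ell,i'})-f(v^{\ell-1}_{\ell,i},v^{\ell-1}_{\ell,i'})\bigr).
\end{equation}
If $u,u',w,w'=O(1)$, and $u-w$ and $u'-w'$ are $O(\delta)$, then the Lipschitz property of $\varphi$ and \eqref{eq:product} give
\begin{equation}\label{eq:f}
f(u,u')=O(1),\qquad f(u,u')-f(w,w')=O(\delta).
\end{equation}

The induction will range over the following class of solvers. Set $\rho_{kk}=0$, and $\rho_{jk}=h_j^{\beta/2}+h_k^{\beta/2}$ for $j\ne k$.

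\begin{definition}
A hierarchy $F$ is \emph{stable} if, for all families of inputs $u,w=O(1)$ with $u-w=O(\delta)$,
\[
F^k(u)=O(1),\qquad F^j(u)-F^k(w)=O(\delta+\rho_{jk}),
\]
uniformly in $0\le j,k\le\infty$.
\end{definition}

The identity is stable. So is a composition $G\circ F$ of stable hierarchies: apply the definition for $G$ to the inputs $F^j(u)$ and $F^k(w)$.

\begin{lemma}\label{lem:stable}
The hierarchies $\Psi$ and $U_n$ are stable.
\end{lemma}

\begin{proof}
Both map $O(1)$ inputs to $O(1)$ outputs. Next, $\Psi^j(u)-\Psi^k(u)=O(\rho_{jk})$ by Assumption~\ref{ass:rates}(i), and $\Psi^k(u)-\Psi^k(w)=O(\delta)$ by Assumption~\ref{ass:lip}. This settles $\Psi$.

Since $\Psi^k$ has values in $\cH_k$, we have $(I-\cP_k)\bar v_n=(I-\cP_k)(\Psi-\Psi^k)(\hat{\bar v}_{n-1})=O(h_k^{\beta/2})$. Hence
\[
(I-\cP_k)\bar K_n=\Cov[(I-\cP_k)\bar v_n,H\bar v_n]\,\bar S_n^{-1}=O(h_k^{\beta/2}),
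\]
and so $(\cP_j-\cP_k)\bar K_n=O(\rho_{jk})$. Therefore
\[
U_n^j(u)-U_n^k(w)=(I-\cP_k\bar K_nH)(u-w)+(\cP_j-\cP_k)\bar K_n(\tilde y_n-Hu)
\]
is $O(\delta+\rho_{jk})$.
\end{proof}

\begin{lemma}\label{lem:gain}
$|K_n-\bar K_n|\le c\,|R_n-\bar R_n|$, with $c$ deterministic and independent of $\eps$.
\end{lemma}

\begin{proof}
Write $HR_n=A^+-A^-$, where $A^\pm\ge0$ and $A^+A^-=0$. Since $B=H\bar R_n\ge0$,
\[
|HR_n-B|^2=|A^+-B|^2+|A^-|^2+2\operatorname{tr}(BA^-)\ge|A^+-B|^2=|S_n-\bar S_n|^2 .
\]
Now use $S_n\ge\Gamma$ and the identity $K_n-\bar K_n=\bigl(R_n-\bar R_n-\bar K_n(S_n-\bar S_n)\bigr)S_n^{-1}$.
\end{proof}

We can now prove the strengthened claim.

\begin{proposition}[Accuracy of forecasts]\label{prop:forecast}
In the setting of Theorem~\ref{thm:main}, for every $n\ge0$ the particles of $\hat\bv_n$ are $O(1)$, and every stable hierarchy $F$ satisfies
\begin{equation}\label{eq:forecast}
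\Theta^\ML[F(\hat\bv_n)]=\Theta[F^\infty(\hat{\bar v}_n)]+O(L^n\eps).
\end{equation}
\end{proposition}

\begin{proof}
For $n=0$ this is the usual MLMC estimate. We have $\cP_ku_0=O(1)$ and $\cP_ju_0-\cP_ku_0=O(\rho_{jk})$. By stability, $X^k=F^k(\cP_ku_0)$ satisfies the same two bounds. Let $(\tilde X^k)_k$ be an independent copy of $(X^k)_k$, and put $g^k=f(X^k,\tilde X^k)$ and $g^{-1}=0$. By \eqref{eq:f},
\[
g^\ell-g^{\ell-1}=O(h_\ell^{\beta/2}),\qquad g^L-g^\infty=O(h_L^{\beta/2}).
\]
The $\ell$th summand of $\Theta^\ML[F(\hat\bv_0)]$ in \eqref{eq:Theta} averages the kernel $g^\ell-g^{\ell-1}$ over pairs of the i.i.d.\ variables $(u_{0,\ell,i},\zeta_{\ell,i})$. By Lemma~\ref{lem:moment}, it equals $\E(g^\ell-g^{\ell-1})+O(M_\ell^{-1/2}h_\ell^{\beta/2})$. Summing over $\ell$ and using \eqref{eq:budget} gives $\E g^\infty+O(\eps)$, which is \eqref{eq:forecast}.

Now assume the proposition at time $n-1$, and put $\delta=L^{n-1}\eps\lesssim1$. The covariance component of \eqref{eq:forecast}, for the hierarchy $\Psi$, says that $R_n-\bar R_n=O(\delta)$. By Lemma~\ref{lem:gain},
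\[
K_n-\bar K_n=O(\delta).
\]
Let $\bw=U_n(\bv_n)$, formed with the perturbed observations of \eqref{eq:update}. The particles of $\bv_n$ and $\bw$ are $O(1)$ by Lemma~\ref{lem:stable}. Subtracting \eqref{eq:U} from \eqref{eq:update} and using \eqref{eq:product},
\[
\hat v^k_{n,\ell,i}-w^k_{\ell,i}=\cP_k(K_n-\bar K_n)\bigl(\tilde y_{n,\ell,i}-Hv^k_{n,\ell,i}\bigr)=O(\delta).
\]
In particular, the particles of $\hat\bv_n$ are $O(1)$.

Apply a stable hierarchy $F$ to $\hat\bv_n$ and to $\bw$, with the same fresh noise. Corresponding particles are still $O(1)$ and, as $\rho_{kk}=0$, still differ by $O(\delta)$. The expression \eqref{eq:Theta} is a signed sum of $2L+1$ averages of $f$, so \eqref{eq:f} gives
\begin{equation}\label{eq:loss}
\Theta^\ML[F(\hat\bv_n)]=\Theta^\ML[F(\bw)]+O(L\delta).
\end{equation}
But $F(\bw)=G(\hat\bv_{n-1})$ for the stable hierarchy $G=F\circ U_n\circ\Psi$, whose noise is i.i.d.\ over the labels and independent of $\hat\bv_{n-1}$. Also $G^\infty(\hat{\bar v}_{n-1})=F^\infty(\hat{\bar v}_n)$. The induction hypothesis for $G$ therefore gives
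\[
\Theta^\ML[F(\bw)]=\Theta[F^\infty(\hat{\bar v}_n)]+O(\delta).
\]
Together with \eqref{eq:loss}, this is \eqref{eq:forecast} at time $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first component of \eqref{eq:forecast}, with $F$ the identity, is \eqref{eq:error}.

In one time step, level $\ell$ needs at most $2M_\ell$ solves. Its contribution to the $N_L\times m$ matrix $R_n$, computed by the first formula in \eqref{eq:cov}, and its updates \eqref{eq:update} take $\lesssim mN_\ell M_\ell$ operations. Forming $K_n$ from $R_n$ takes $\lesssim m^2N_L+m^3$. Since $m$ and $n$ are fixed and $N_\ell\lesssim h_\ell^{-d\gamma}$,
\[
\mathrm{Cost}\lesssim\sum_{\ell=0}^LM_\ell h_\ell^{-d\gamma}\eqsim\Lambda\sum_{\ell=0}^Lh_\ell^{(\beta-d\gamma)/2}.
\]
This has order $h_L^{-\beta}$, $L^3h_L^{-\beta}$ and $h_L^{-d\gamma}$ in the three cases, and \eqref{eq:cost} follows from $h_L^{\beta/2}\eqsim\eps$.
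\end{proof}

\section{A concrete example}\label{sec:example}

We show that the factor $d$ in the definition of $L$ is necessary. Let
\[
z=\sum_{j\ge1}j^{-(1+\beta/d)/2}\phi_j,\qquad\text{so that}\qquad|(I-\cP_k)z|^2\eqsim N_k^{-\beta/d}\eqsim h_k^\beta .
\]
Take $u_0=z$, the constant maps $\Psi\equiv z$ and $\Psi^k\equiv\cP_kz$, and $\varphi(u)=|u-z|$. Both assumptions hold. All covariances and gains vanish, so $\hat{\bar v}_n=z$ and every particle of resolution $k$ equals $\cP_kz$. The multilevel mean telescopes, and for any sample sizes
\[
\hat\mu_n^\ML(\varphi)-\hat{\bar\mu}_n(\varphi)=|(I-\cP_L)z|\eqsim\kappa^{-L\beta/(2d)}.
\]
With $L=\lceil2\log_\kappa(\eps^{-1})/\beta\rceil$ this has order $\eps^{1/d}$, which violates \eqref{eq:error} when $d>1$.

\section{Conclusion}\label{sec:conclusion}

The accuracy of MLEnKF follows from the ordinary MLMC estimate at time zero, because stable hierarchies are closed under composition and each step of the filter is close to one of them. The argument needs no auxiliary particle trajectories and no separate analysis of the covariance. The factor $|\log\eps|^n$ enters only in \eqref{eq:loss}, where $2L+1$ averages are bounded separately, as they are in the earlier proofs. This factor is not seen in experiments \cite{HLT,BIS}, and we do not address its removal.

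\appendix
\section{A moment inequality for Hilbert spaces}

The following bound is standard. We prove it by the usual expansion of an even moment.

\begin{lemma}\label{lem:moment}
Let $\zeta_1,\dots,\zeta_M$ be i.i.d., $M\ge2$, and let $g$ be a measurable function of two variables with values in a separable Hilbert space. For every even $p\ge2$ with $g(\zeta_1,\zeta_2)\in L^p$,
\[
\Bigl\|\frac1{M(M-1)}\sum_{i\ne i'}g(\zeta_i,\zeta_{i'})-\E g(\zeta_1,\zeta_2)\Bigr\|_p\le c_pM^{-1/2}\|g(\zeta_1,\zeta_2)\|_p,
\]
where $c_p$ depends only on $p$.
\end{lemma}

\begin{proof}
For a pair $e=(i,i')$ with $i\ne i'$, let $Z_e=g(\zeta_i,\zeta_{i'})-\E g(\zeta_1,\zeta_2)$. Expand $\E|\sum_eZ_e|^p$ as a sum of terms
\[
\E\bigl[\langle Z_{e_1},Z_{e_2}\rangle\cdots\langle Z_{e_{p-1}},Z_{e_p}\rangle\bigr].
\]
By H\"older's inequality, each is at most $2^p\|g(\zeta_1,\zeta_2)\|_p^p$ in absolute value. A term vanishes if some pair $e_r$ shares no index with the others, since $Z_{e_r}$ is then centred and independent of the other $Z_{e_s}$. In every remaining term, at most $p$ of the $2p$ indices occur only once, so the indices take at most $3p/2$ distinct values. The number of such terms is at most $M^{3p/2}$ times the number of partitions of a set of size $2p$. Divide by $(M(M-1))^p\ge2^{-p}M^{2p}$ and take $p$th roots.
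\end{proof}

\begin{thebibliography}{99}

\bibitem{BIS} A.~Bouillon, T.~Ingelaere, and G.~Samaey. Single-ensemble multilevel Monte Carlo for discrete ensemble Kalman methods. arXiv:2405.10146, 2024.

\bibitem{BS} A.~Bouillon and G.~Samaey. Convergence of a single-ensemble multilevel scheme for McKean--Vlasov SDEs. arXiv:2609.10000, 2026.

\bibitem{Burgers} G.~Burgers, P.~J. van Leeuwen, and G.~Evensen. Analysis scheme in the ensemble Kalman filter. \emph{Mon. Weather Rev.}, 126(6):1719--1724, 1998.

\bibitem{CHLNT} A.~Chernov, H.~Hoel, K.~J.~H. Law, F.~Nobile, and R.~Tempone. Multilevel ensemble Kalman filtering for spatially extended models. arXiv:1608.08558, 2016.

\bibitem{CHLNT2} A.~Chernov, H.~Hoel, K.~J.~H. Law, F.~Nobile, and R.~Tempone. Multilevel ensemble Kalman filtering for spatio-temporal processes. \emph{Numer. Math.}, 147:71--125, 2021. arXiv:1710.07282.

\bibitem{CD} D.~Crisan and A.~Doucet. A survey of convergence results on particle filtering methods for practitioners. \emph{IEEE Trans. Signal Process.}, 50(3):736--746, 2002.

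\bibitem{DelMoral} P.~Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem{Evensen} G.~Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. \emph{J. Geophys. Res.}, 99(C5):10143--10162, 1994.

\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56(3):607--617, 2008.

\bibitem{Heinrich} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, pages 58--67. Springer, 2001.

\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19(3):293--325, 1948.

\bibitem{HLT} H.~Hoel, K.~J.~H. Law, and R.~Tempone. Multilevel ensemble Kalman filtering. \emph{SIAM J. Numer. Anal.}, 54(3):1813--1839, 2016.

\bibitem{KM} E.~Kwiatkowski and J.~Mandel. Convergence of the square root ensemble Kalman filter in the large ensemble limit. arXiv:1404.4093, 2014.

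\bibitem{LTT} K.~J.~H. Law, H.~Tembine, and R.~Tempone. Deterministic mean-field ensemble Kalman filtering. \emph{SIAM J. Sci. Comput.}, 38(3):A1251--A1279, 2016.

\bibitem{LeGland} F.~Le Gland, V.~Monbet, and V.-D. Tran. Large sample asymptotics for the ensemble Kalman filter. In \emph{The Oxford Handbook of Nonlinear Filtering}, pages 598--631. Oxford University Press, 2011.

\bibitem{Mandel} J.~Mandel, L.~Cobb, and J.~D. Beezley. On the convergence of the ensemble Kalman filter. \emph{Appl. Math.}, 56(6):533--541, 2011.

\end{thebibliography}

\end{document}
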